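# The smallest dispersion of sampling schemes that dominate independent sampling in global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Xi$ be a sample of $N$ random points in $[0,1]^d$, where $d\ge2$ is fixed. Call $\Xi$ *dominating* if, for every objective function, its record value is stochastically at least that of $N$ independent uniform points. Proper stratified samples are known to be dominating. We prove that the smallest dispersion (the volume of the largest empty axis-parallel box) which a dominating sample can guarantee is
$$(d-1+o(1))\,\frac{\log\log N}{N},\qquad N\to\infty .$$
Every proper stratified sample, in contrast, has dispersion of order at least $\log N/(N\log\log N)$ with probability tending to one. The optimum is attained by choosing strata sequentially. We also construct dominating samples that meet, with certainty, every member of a given finite family of sets of positive measure in a nonatomic probability space.

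## 1 Introduction

Let $\mathcal X=[0,1]^d$ and let $P$ be the Lebesgue measure. A *sample* of size $N$ is a random vector $\Xi=(x_1,\dots,x_N)\in\mathcal X^N$ whose distribution does not depend on the objective function $f$. Its *record value* is $M[f,\Xi]=\max_i f(x_i)$. We call $\Xi$ *dominating* if
$$\Pr(M[f,\Xi]\le t)\le P(f\le t)^N\quad\text{for all } f\in C(\mathcal X),\ t\in\mathbf R. \tag{1}$$
The right-hand side is the c.d.f. of the record value of an independent uniform sample of the same size.

A *proper stratified sample* consists of independent points, $NP(\mathcal X_i)$ of them uniform in each set $\mathcal X_i$ of a partition of $\mathcal X$. Kondratovich and Zhigljavsky [1] proved that such samples are dominating and that refining the partition improves them; see also [2], and [3] for censored observations. They read this as support for the principle of [2] that more uniform samples give better search procedures. This raises the question of how uniform a sample can be without violating (1).

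We measure uniformity by the *dispersion* $\operatorname{disp}(\Xi)$, the supremum of the volumes of the boxes $\prod_i[a_i,b_i)\subseteq\mathcal X$ that contain no point of $\Xi$. This criterion suits problems in which neither the position of the maximum nor the relative sensitivity of $f$ to its variables is known. For fixed $d$, the best deterministic sets have dispersion of order $1/N$ [4], while independent samples have expected dispersion of order $\log N/N$ [5]. We know of no earlier bound of smaller order than $\log N/N$ for a dominating sample with $d\ge2$.

**Theorem 1.** Let $d\ge2$ and $0<\varepsilon<1$. For all $N\ge N_0(d,\varepsilon)$:

(i) there is a dominating sample of size $N$ for which, with probability one,
$$\operatorname{disp}(\Xi)\le(d-1+\varepsilon)\frac{\log\log N}{N};$$

(ii) every dominating sample of size $N$ satisfies, with probability at least $1-2e^{-N}$,
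$$\operatorname{disp}(\Xi)\ge(d-1-\varepsilon)\frac{\log\log N}{N};$$

(iii) every proper stratified sample of size $N$, whatever its strata, satisfies, with probability at least $1-N^{-1/2}$,
$$\operatorname{disp}(\Xi)\ge \frac{c\log N}{N\log\log N},$$
where $c>0$ is an absolute constant.

The sample in (i) is never worse than independent sampling, and its record value is certain to exceed $t$ whenever $\{f>t\}$ contains a box larger than the stated bound. By (iii), even maximum stratification is far from optimal for this criterion. By (ii), no randomization of low-dispersion point sets that keeps the dispersion $O(1/N)$ can satisfy (1) for large $N$. As in [1], the samples compared in (1) have equal size. This matters, since with spare points one could append a deterministic set.

Section 2 gives two operations that produce dominating samples. Section 3 uses them to meet every member of a finite family of sets (Theorem 2). Section 4 shows that any dominating sample can be extended by a vanishing proportion of points so as to remain dominating and have nearly optimal dispersion with high probability (Theorem 3); this yields (i). Section 5 proves (ii) and (iii).

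Sampling at random and then repairing the sets that were missed is a familiar way to build $\varepsilon$-nets. Aronov, Ezra and Sharir [6] obtained in this way nets of size $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$ for rectangles and arbitrary measures, and Pach and Tardos [7] showed that some measures require this size. For the Lebesgue measure that factor is unnecessary. In Theorem 1 it is caused by (1), and the main difficulty is to make the repairs without violating (1). Other borrowed tools are credited where they are used.

All logarithms are natural unless indicated otherwise. A set is *empty* if it contains no sample point.

## 2 Stochastic dominance and sequential stratification

We first restate (1). A similar passage from void probabilities to generating functionals is used in the comparison of point processes [8]. On a finite set, inequality (2) is a form of the entropic independence of [9].

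**Lemma 1.** A sample of size $N$ is dominating if and only if
$$\mathbf E\prod_{i=1}^N g(x_i)\le\Big(\int g\,dP\Big)^N\quad\text{for all bounded measurable } g\ge0. \tag{2}$$

**Proof.** Indicators $g$ give (1). Conversely, (1) with $f=\operatorname{dist}(\cdot,B)$ gives $\Pr(\Xi\subseteq B)\le P(B)^N$ for closed $B$. Inner regularity extends this to Borel sets.

By homogeneity we may assume $g\le1$. Divide $\mathcal X$ into $m$ cells of equal measure and attach to them independent uniform variables $U_c\in[0,1]$. Let $B$ consist of the points $x$ with $U_c\le g(x)$, where $c$ is the cell of $x$. Then $\Pr(\Xi\subseteq B\mid\Xi)\ge\prod_i g(x_i)$, so $\mathbf E\prod_i g(x_i)\le\mathbf E\,P(B)^N$. The variable $P(B)$ has mean $\int g\,dP$ and variance at most $1/m$. Let $m\to\infty$. ∎

Until the end of Section 3, $(\mathcal X,P)$ may be any nonatomic probability space, with (2) as the definition of a dominating sample. A dominating sample of size $n$ satisfies
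$$\Pr(W\text{ is empty})\le e^{-nP(W)}\quad\text{for all measurable }W. \tag{3}$$

Let $\mu$ be a measure whose total mass is an integer. Call a sample of size $\mu(\mathcal X)$ *$\mu$-dominating* if
$$\mathbf E\prod_i g(x_i)\le\exp\int(g-1)\,d\mu\quad\text{for all bounded measurable } g\ge0. \tag{4}$$
For $\mu=NP$ this is equivalent to (2): use $y\le e^{y-1}$ in one direction, and normalize $g$ in the other. Likewise, $k$ independent points with distribution $Q$ form a $kQ$-dominating sample.

The next lemma shows that strata may depend on the points already drawn.

**Lemma 2.** Let samples $\Xi_1,\dots,\Xi_T$, possibly of size zero, be generated in turn. Suppose that, given the preceding samples, $\Xi_t$ is $\mu_t$-dominating, where $\mu_t$ is determined by those samples. Suppose that $\sum_t\mu_t\le\mu$ always, for a fixed measure $\mu$ of integer mass. Then the union of the $\Xi_t$ can be extended to a $\mu$-dominating sample.

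**Proof.** The measure $\mu_{T+1}=\mu-\sum_{t\le T}\mu_t$ has an integer mass $k$. Let $\Xi_{T+1}$ consist of $k$ conditionally independent points with distribution $\mu_{T+1}/k$. By (4),
$$\prod_{s\le t}\Big(e^{-\int(g-1)\,d\mu_s}\prod_{x\in\Xi_s}g(x)\Big)$$
is a supermartingale starting at one. At time $T+1$ the exponential factors multiply to the constant $e^{-\int(g-1)\,d\mu}$. ∎

The second operation removes a small probability of failure while keeping (2) exactly.

**Lemma 3.** Divide $\mathcal X$ into $m\ge2$ cells of equal measure, and let $\mathcal A$ be a family of unions of cells. Put $\delta=(6nm)^{-14}$. Suppose that a dominating sample of size $n$ meets all members of $\mathcal A$ with probability at least $1-\delta/2$. Then some dominating sample of size $n+3$ meets them all with probability one.

**Proof.** Condition on meeting all members of $\mathcal A$, and then redraw each point independently and uniformly in its cell. The resulting sample meets all members of $\mathcal A$, and
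$$\mathbf E\prod_i g(x_i)\le1+\delta\quad\text{whenever } g\ge0,\ \int g\,dP=1. \tag{5}$$
All expectations below depend only on the cell averages of $g$. We may therefore write $g=1+su$, where $u$ is constant on cells, $\int u\,dP=0$, $|u|\le1$ and $s\ge0$. Then
$$p(s):=\mathbf E\prod_i(1+su(x_i))=1+\sum_{k\ge1}c_ks^k,\qquad |c_k|\le n^k/k! .$$
If $ns\le1$, the terms with $k\ge2$ contribute at most $(ns)^2$ in absolute value, and those with $k\ge3$ at most $(ns)^3$.

*One point removes the linear term.* Let $n+\eta$ be the density of the mean measure of the sample, so that $c_1=\int\eta u\,dP$. Taking $s=\sqrt\delta/n$ in (5) gives $c_1\le2n\sqrt\delta$. The choices $u=\pm(\mathbf 1_c-1/m)$, for cells $c$, show that $|\eta|\le\beta:=2nm\sqrt\delta<1$.

Add an independent point with density $1-\eta$. The new sample has size $n'=n+1$ and mean measure $n'P$. Since $(1+\delta)(1+\beta)\le1+3\beta$, it satisfies (5) with $\delta'=(2n'm)^{-6}$ in place of $\delta$. From now on $p$ refers to this sample, so $c_1=0$.

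*Two points remove the remaining excess.* Put $s_0=(\delta')^{1/3}/n'$. From $p(s_0)\le1+\delta'$ we get $c_2\le2\delta'/s_0^2$. Hence, for $s\le s_0$,
$$p(s)\le1+\frac{3\delta'}{s_0^2}\,s^2=1+\frac{3s^2}{4m^2}.$$
For $s>s_0$ with $g\ge0$, the same bound follows from $p(s)\le1+\delta'$.

Independently choose two distinct cells uniformly at random, and uniform points $y,z$ in them. If $g\ne1$, normalize $u$ by $\max|u|=1$. Then
$$\mathbf E\,g(y)g(z)=1-\frac{s^2\sum_c u(c)^2}{m(m-1)}\le1-\frac{s^2}{m^2}.$$
The product of the last two bounds is less than one, which proves (2). ∎

## 3 Samples that meet every set of a given family

The *depth* of a family of sets is the largest number of its members that contain a common point. A finite family of depth $D$, whose members have measure at least $v$, can be met by at most $(1+\log D)/v$ deterministic points [10]. For a family of $J$ such sets, independent sampling may need order $(\log J)/v$ points even when $D=1$, and it gives no certainty.

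**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\mathcal A$ be a family of $J$ sets in a nonatomic probability space, each of measure at least $v>0$, with depth at most $D$. Put
$$\rho=\frac Cv\,\log(2D\log 3J).$$
Then there are a measure $\nu\le\rho P$ concentrated on $\bigcup\mathcal A$ and a $\nu$-dominating sample that meets every member of $\mathcal A$ with probability one. In particular, by Lemma 2, a dominating sample with this property exists for every size $N\ge\rho$.

We need two lemmas. The first adapts the potential method of Erdős and Selfridge [11], as used in Picker–Chooser games [12, 13], where one player offers a set and the other takes a point from it. The device of offering elements whose weights agree within a factor of two also appears in [13].

**Lemma 4.** Let $A_1,\dots,A_J$ satisfy $\lambda/2\le nP(A_j)\le\lambda$, where $\lambda\ge\max(10,\,40\log J)$. One can successively choose disjoint sets $B_1,B_2,\ldots\subseteq\bigcup_j A_j$ of measure $1/n$, each depending on the points $x_t\in B_t$ taken earlier, so that all the $A_j$ are met after at most $J$ steps, whichever points are taken.

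**Proof.** Let $U$ be the union of the sets $B_t$ chosen so far. Give each $A_j$ not yet met the weight $w_j=\exp(-nP(A_j\setminus U)/10)$, and give the others weight zero. Initially $\sum_jw_j\le Je^{-\lambda/20}\le e^{-\lambda/40}$. We show that this bound can be maintained.

Suppose that $A_j$ has not been met. The bound gives $nP(A_j\setminus U)\ge\lambda/4$. On $A_j$ the function $\phi=\sum_iw_i\mathbf 1_{A_i}$ takes values in $[e^{-\lambda/10},1]$. This range is covered by at most $1+\lambda/(10\log2)\le\lambda/4$ intervals of the form $(2^{-h-1},2^{-h}]$. Hence there is a set $B\subseteq A_j\setminus U$ of measure $1/n$ on which $\phi$ varies by at most a factor of two. Choose it, and let $x\in B$ be the point taken.

Adding $B$ to $U$ increases the total weight by
$$\sum_iw_i\big(e^{nP(A_i\cap B)/10}-1\big)\le\frac n5\int_B\phi\,dP\le\frac25\,\phi(x).$$
Removing the sets that contain $x$ decreases it by at least $\phi(x)$. Thus the total does not increase, and $A_j$ is now met. ∎

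The second lemma is a version of Beck's counting argument [14].

**Lemma 5.** Consider a graph on $J$ vertices in which every closed neighbourhood has at most $\Delta$ vertices. Mark vertices at random so that any $r$ pairwise nonadjacent vertices are all marked with probability at most $p^r$. Then the subgraph induced by the marked vertices has a component of size at least $\Delta r$ with probability at most $J(r\Delta^2p)^r$.

**Proof.** In such a component we can greedily choose $r$ pairwise nonadjacent vertices, each after the first at distance two from an earlier one. The graph contains at most $J(r\Delta^2)^r$ sequences of this kind. ∎

**Proof of Theorem 2.** Shrink the sets to measure exactly $v$, restrict $P$ to their union and renormalize. It is then enough to assume $v\ge1/J$ and to find a suitable dominating sample of size $O(v^{-1}\log K)$, where
$$K=\max\{K_0,\lceil D\log3J\rceil\}$$
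and $K_0$ is a large absolute integer. Put
$$\lambda=\lceil300\log K\rceil,\qquad n=\lceil(\lambda+1)/v\rceil,\qquad m=n(J+1)^D,\qquad H=K^4,\qquad r=K^2.$$
Note that $\log(nm)=O(K)$.

The family generates at most $(J+1)^D$ atoms. Cut each atom into cells of measure $1/m$ and a smaller remainder. The remainders have total measure at most $1/n$; cut their union into cells too. After shrinking the sets again, we may assume that each is a union of cells and has measure exactly $\lambda/n$.

Call two sets *neighbours* if their intersection has measure greater than $\lambda/(nH)$. By the depth condition, a set has at most $DH\le K^5$ neighbours, itself included. Draw $n$ independent uniform points, and let $I_A$ indicate that $A$ is empty.

*Empty non-neighbours cover little.* Fix $A$. For its non-neighbours $A'$ put $w_{A'}=P(A\cap A')/P(A)$, so that $w_{A'}\le1/H$ and $\sum w_{A'}\le D$. Let $Z=\sum w_{A'}I_{A'}$.

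The variable $e^{HZ/D}$ is a nonnegative linear combination of indicators that certain unions of sets are empty. By (3), its mean is at most the corresponding mean for a Poisson process with mean measure $nP$. For that process the cell counts are independent, and each affects at most $D$ indicators.

Finner's inequality [15] states that $\mathbf E\prod Y_i\le\prod(\mathbf EY_i^D)^{1/D}$ for nonnegative functions $Y_i$ of independent variables, provided each variable enters at most $D$ of the functions. Therefore
$$\mathbf Ee^{HZ/D}\le\prod_{A'}\big(1+e^{-\lambda}(e^{Hw_{A'}}-1)\big)^{1/D}\le\exp(2He^{-\lambda}).$$
It follows that $\Pr(Z>1/2)\le e^{-H/(4D)}\le e^{-K^2}$.

*Components of empty sets are small.* Since $r\le H$, the union of $r$ pairwise non-neighbouring sets has measure at least $r\lambda/(2n)$. Apply Lemma 5 with $p=e^{-\lambda/2}$ and $\Delta=K^5$. Except with probability $Je^{-K^2}$, all components of empty sets have fewer than $K^7$ members.

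*Repair.* With probability at least $1-2Je^{-K^2}$ the components are this small and $Z\le1/2$ for every $A$. In that case, for each empty $A$, let $A^*$ be $A$ with its empty non-neighbours removed. Then $\lambda/2\le nP(A^*)\le\lambda$, and sets $A^*$ from different components are disjoint.

Apply Lemma 4 to each component, taking each point uniformly from the chosen set $B_t$. That point is $nP|_{B_t}$-dominating, and all the $B_t$ are disjoint. On the exceptional event make no repairs. In either case the measures used, including $nP$ for the initial points, sum to at most $2nP$.

Lemma 2 now gives a dominating sample of size $2n$ which meets all the sets with probability at least $1-2Je^{-K^2}$. Since $\log J\le K$ and $\log(nm)=O(K)$, Lemma 3 applies if $K_0$ is large. It gives the required sample, of size $2n+3=O(v^{-1}\log K)$. ∎

## 4 Upper bound for the dispersion

Return to the cube. Theorem 2, applied to dyadic boxes, already gives dispersion $O_d(\log\log N/N)$. To obtain the exact constant we apply it only to rare clusters of missed boxes, where its cost is of smaller order.

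**Theorem 3.** Let $d\ge2$ and $a>d-1$. There is $C=C(d,a)$ such that, for all sufficiently large $n$, every dominating sample of size $n$ can be extended by $\lceil Cn/\sqrt{\log\log n}\,\rceil$ points to a dominating sample $\Xi$ with
$$\Pr\Big(\operatorname{disp}(\Xi)>\frac{a\log\log n}{n}\Big)\le2n^2e^{-(\log n)^2}.$$

The initial sample may, for instance, be a proper stratified one. Its record value can only improve under the extension.

**Proof.** Constants in this proof depend on $d$ and $a$. Fix $a'\in(d-1,a)$ and an integer $Q>2$ with $(1-2/Q)^da\ge a'$. Put
$$L=\log n,\qquad V=\frac{a\log L}{n},\qquad \lambda=a'\log L,\qquad c_0=2\cdot4^d,$$
and choose $v=2^{-k}$ with $V/c_0<v\le V/4^d$.

Let $\mathcal R$ be the family of dyadic boxes of volume $v$. A box with sides $2^{-j_1},\dots,2^{-j_d}$ has *shape* $j$. There are $D=O(L^{d-1})$ shapes, so that
$$De^{-\lambda}\to0,\qquad |\mathcal R|\le n^2. \tag{6}$$
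The *distance* between shapes $j$ and $j'$, or between boxes of these shapes, is $t=\frac12\sum_i|j_i-j'_i|$. A box of shape $j$ meets exactly $2^t$ boxes of shape $j'$, each in a set of volume $2^{-t}v$. At most $(2t+1)^d$ shapes lie within distance $t$ of a given shape.

*Step 1: reduction to a finite family.* Let $R^+$ be the concentric dilate of $R\in\mathcal R$ by the factor $2c_0+1$. An *extension* of $R$ is a box $E$ of volume at least $\lambda/n$ such that $R\subseteq E\subseteq R^+\cap\mathcal X$, with vertices on the grid that divides each side of $R$ into $Q$ equal parts. Each $R$ has at most a constant number $C_1$ of extensions.

Every box of volume $V$ contains an extension. Indeed, an interval contains a dyadic interval of at least a quarter of its length, so the box contains some $R\in\mathcal R$. Its sides are at most $c_0$ times those of $R$, so it lies in $R^+$. Rounding it inwards to the grid keeps $R$ and at least the proportion $(1-2/Q)^d$ of the volume.

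Call $R$ *open* if the initial sample misses one of its extensions. If we add a point to every open box, all extensions will be met, and the dispersion will be at most $V$.

*Step 2: witnesses.* Put $\theta_t=\max\{1/(4D),\,2^{-t/2}\}$. Say that $R$ is *crowded* by a shape at distance $t$ if at least $\theta_t2^t$ of the boxes of that shape meeting $R$ are open. If it is not crowded by that shape, those open boxes cover less than the proportion $\theta_t$ of $R$. For all sufficiently large $s$,
$$\sum_{\text{shapes at distance }t>s}\theta_t\le\frac14+\sum_{t>s}(2t+1)^d2^{-t/2}\le\frac12. \tag{7}$$

The boxes of one shape split into $C_0=(2c_0+1)^d$ classes, within each of which the dilates $R'^+$ are disjoint. Put $m_t=\lceil\theta_t2^t/C_0\rceil$. A *witness for $R$ at distance $t$* is obtained by choosing a shape at distance $t$, then $m_t$ boxes from one of its classes that meet $R$, and taking the union of one extension of each. A crowded box has an empty witness at the corresponding distance.

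Each witness $W$ has volume at least $m_t\lambda/n$. For a single shape, (6) therefore gives, when $n$ is large,
$$\sum_We^{-nP(W)}\le\binom{2^t}{m_t}(C_1e^{-\lambda})^{m_t}\le(4eC_0C_1De^{-\lambda})^{m_t}\le e^{-m_t}.$$
Since $m_t\ge2^{t/2}/C_0$, summing over shapes yields, for all sufficiently large $s$,
$$\sum_{W\text{ for }R\text{ at distance }>s}e^{-nP(W)}\le\exp(-2^{s/3}). \tag{8}$$

Set
$$s_1=\lceil(\log L)^{1/(2d)}\rceil,\qquad s_2=\lceil6\log_2L\rceil,\qquad r=\lceil L^2\rceil .$$
By (3) and (8), except with probability $n^2e^{-L^2}$, no box is crowded at a distance greater than $s_2$. Call a box *heavy* if it is crowded at some distance in $(s_1,s_2]$.

*Step 3: heavy boxes form small clusters.* Let $\hat R$ be the concentric dilate of $R$ by the factor $L^7$. For large $n$ it contains $R'^+$ for every $R'$ that meets $R$ and is within distance $s_2$. In particular, it contains all witnesses for $R$ at these distances.

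Join $R$ and $R'$ if $\hat R\cap\hat R'$ has volume greater than $1/(nr)$. Intersecting boxes within distance $s_2$ are joined, since then $R\subseteq\hat R\cap\hat R'$.

For boxes at distance $t$, the volume of $\hat R\cap\hat R'$ is at most $L^{7d}2^{-t}v$. If they are joined, then $2^t\le L^{7d+3}$, and $R'$ lies in the dilate of $R$ by the factor $3L^72^t$. Thus closed neighbourhoods have size at most $\Delta=L^{O(1)}$.

Take pairwise nonadjacent boxes $R_1,\dots,R_r$ and witnesses $W_i\subseteq\hat R_i$. Then
$$nP\Big(\bigcup_iW_i\Big)\ge\sum_inP(W_i)-r.$$
By (3) and (8), these boxes are all heavy with probability at most $p^r$, where $p=\exp(1-2^{s_1/3})$. Since $2^{s_1/3}/\log L\to\infty$, we have $r\Delta^2p\le1/e$ for large $n$. By Lemma 5, except with probability $n^2e^{-L^2}$, every component of heavy boxes has at most $\Delta r=L^{O(1)}$ members.

*Step 4: repair.* If one of the two exceptional events occurs, make no repairs. Otherwise define, for every open box $R$, a subset $R^*$ as follows. If $R$ is not heavy, remove from it all open boxes at distance greater than $s_1$. If $R$ is heavy, remove all open boxes at distance greater than $s_2$. By (7), $P(R^*)\ge v/2$.

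Among the open boxes that are not heavy, two sets $R^*$ can intersect only if their shapes are within distance $s_1$. This family therefore has depth at most $(2s_1+1)^d$. Draw one uniform point in each of its members. The distributions of these points sum to at most $\rho_1P$, where
$$\rho_1=\frac{2(2s_1+1)^d}{v}=O\Big(\frac{n}{\sqrt{\log L}}\Big).$$

Among the heavy open boxes, two sets $R^*$ can intersect only if their shapes are within distance $s_2$, in which case the boxes are joined. Hence different components give disjoint unions. Each component gives a family of $L^{O(1)}$ sets with depth at most $(2s_2+1)^d=O((\log L)^d)$. Apply Theorem 2 to each of these families. The resulting measures are concentrated on disjoint sets, so they sum to at most $\rho_2P$, where
$$\rho_2=O\Big(\frac{\log\log L}{v}\Big)=O\Big(\frac{n\log\log L}{\log L}\Big).$$

Every open box is now met. In all cases the measures used, including $nP$ for the initial sample, sum to at most $(n+\rho_1+\rho_2)P$. Lemma 2 completes the proof. ∎

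**Proof of Theorem 1(i).** Take $a=d-1+\varepsilon/2$ and $n=\lfloor N-N(\log\log N)^{-1/3}\rfloor$. Apply the construction of Theorem 3 to $n$ independent points, and add independent uniform points to reach size $N-3$.

The extensions are unions of cells of the cubic grid of mesh $1/(Q2^k)$, which has $N^{O(1)}$ cells. The probability of missing any extension is at most $2n^2e^{-(\log n)^2}$, which decays faster than every power of $N$. Lemma 3 gives a dominating sample of size $N$ that meets all extensions with probability one. Its dispersion is at most $a\log\log n/n$, and this is at most $(d-1+\varepsilon)\log\log N/N$ for large $N$. ∎

The last inequality in the proof of Lemma 3 is strict whenever the cell averages of $g$ are not all equal. Thus, when $f$ is the first coordinate, this sample satisfies (1) strictly for all $t\in(0,1)$. It therefore dominates independent sampling also in the strict sense of [1].

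**Corollary.** Let $\Xi$ be the sample of Theorem 1(i). Suppose that $f$ has a maximizer $z$ and that $f(y)\ge f(z)-\sum_{i=1}^d\kappa_i(y_i-z_i)^2$ for all $y\in\mathcal X$, with some $\kappa_i>0$. Then $\max f-M[f,\Xi]\le du$ with probability one for every $u>0$ such that
$$\prod_{i=1}^d\min\Big\{\frac12,\sqrt{u/\kappa_i}\Big\}>(d-1+\varepsilon)\frac{\log\log N}{N}.$$

Indeed, $\mathcal X$ contains a box with these side lengths and a vertex at $z$. The sample depends on neither $z$ nor the $\kappa_i$.

## 5 Lower bounds for the dispersion

We first show that an event which is sufficiently unlikely under independent sampling remains unlikely for every dominating sample.

**Lemma 6.** Divide $\mathcal X$ into $m$ cells of equal measure, and let $\mathcal E$ be an event determined by the numbers of points in the cells. Every dominating sample of size $N$ satisfies
$$\Pr(\mathcal E)\le e^NP^{\otimes N}(\mathcal E).$$

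**Proof.** Fix counts $(n_c)$ with sum $N$, and apply (2) to the function equal to $mn_c/N$ on the cell $c$. The probability of these counts is at most
$$\frac{N^Nm^{-N}}{\prod_cn_c^{n_c}}\le\frac{N^N}{N!}\cdot\frac{N!\,m^{-N}}{\prod_cn_c!}.$$
The last factor is their probability under $P^{\otimes N}$, and $N^N/N!\le e^N$. ∎

The next proof exposes one coordinate digit by digit, a device used for random points and rectangles in [16]. It also uses the following form of Janson's inequality [17, Theorem 2.14]. Suppose that elements of a finite set are selected independently, and that $I_G$ indicates that all elements of $G$ are selected. For any finite family of subsets $G$,
$$\Pr\Big(\sum_GI_G=0\Big)\le\exp\bigg(-\frac{\big(\sum_G\mathbf EI_G\big)^2}{2\sum_{G\cap G'\ne\emptyset}\mathbf EI_GI_{G'}}\bigg), \tag{9}$$
where the last sum is over ordered pairs and includes $G=G'$.

**Proof of Theorem 1(ii).** Put $a=d-1-\varepsilon$ and $L=\log N$. Fix $\eta\in(0,1)$ and an integer $b\ge2$ such that
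$$a(1+\eta)\,b\log\frac b{b-1}<d-1. \tag{10}$$
Let
$$k=\lfloor\log_b\sqrt N\rfloor,\qquad w=\Big\lfloor\frac{N}{ab^k\log L}\Big\rfloor,\qquad \lambda=\frac N{wb^k},\qquad s=\lceil(\log L)^2\rceil.$$
Then $a\log L\le\lambda=(a+o(1))\log L$.

Let $\mathcal J$ be the set of vectors $j$ of nonnegative integers with $\sum_ij_i=k$, $j_1\ge1$, and $j_2,\dots,j_{d-1}$ divisible by $s$. Then $|\mathcal J|=L^{d-1-o(1)}$, and at most $L^{d-2}$ of these vectors share a value of $j_1$.

For $j\in\mathcal J$, tile the cube by boxes with sides $b^{-j_1},\dots,b^{-j_{d-1}},b^{-j_d}/w$. Each has volume $\lambda/N$. Let $\mathcal E$ be the event that all boxes of all these tilings are met. By Lemma 6 it suffices to prove that
$$P^{\otimes N}(\mathcal E)\le2e^{-2N}. \tag{11}$$
For the rest of the proof the points are independent and uniform.

A *parent* of type $j$ is a box of the tiling with first side $b^{-(j_1-1)}$ and the other sides unchanged. There are $N/(b\lambda)$ parents of each type. Two points are *$j$-twins* if they lie in the same parent of type $j$ and, for some $i\in\{2,\dots,d-1\}$, their $i$-th coordinates share the first $j_i+s$ digits in base $b$. For $d=2$ there are no twins.

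A parent of type $j$ is *good* if it contains at most $m=\lfloor(1+\eta)b\lambda\rfloor$ points and no $j$-twins. Two different good parents with the same $j_1$ share at most one point. Indeed, parents of the same type are disjoint. If the types differ, then $j'_i\ge j_i+s$ for some $i\in\{2,\dots,d-1\}$, after interchanging $j$ and $j'$ if necessary, and two common points would be $j$-twins.

*There are many good parents.* Put $\alpha=\eta/(4b\lambda)$. The average number of points in a parent of a given type is $b\lambda$. By Markov's inequality, at least $2\alpha N$ parents of each type contain at most $m$ points.

Let $Y_i\in[0,1]$ be the proportion of types $j$ for which $x_i$ is a $j$-twin of an earlier point. At most $|\mathcal J|\sum_iY_i$ parents contain twins of their own type. Whatever the earlier points are, the conditional mean of $Y_i$ is at most $\kappa=d\lambda b^{1-s}<1$. Since $\kappa^{-Y_i}\le1+Y_i/\kappa$,
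$$\Pr\Big(\sum_iY_i>\alpha N\Big)\le2^N\kappa^{\alpha N}\le e^{-2N}$$
for large $N$; here we use $\alpha\log(1/\kappa)\to\infty$. Outside this event there are at least $\alpha N|\mathcal J|$ good parents.

*Good parents make $\mathcal E$ unlikely.* Let $\mathcal F_h$ be generated by coordinates $2,\dots,d$ of all points and the first $h$ digits of their first coordinates. The good parents with $j_1=h$, and the points belonging to them, are determined by $\mathcal F_{h-1}$. Let $Z_h$ be their number. Let $\mathcal E_h\in\mathcal F_h$ be the event that all boxes of the tilings with $j_1=h$ are met.

Condition on $\mathcal F_{h-1}$, and select a point if the $h$-th digit of its first coordinate is nonzero. Points are selected independently with probability $1-1/b$. If all points of a parent are selected, the first of its $b$ boxes is empty and $\mathcal E_h$ fails.

Enlarge the point set of each good parent to size exactly $m$ by private dummy elements, selected independently with the same probability. Each enlarged set is wholly selected with probability $p=(1-1/b)^m$. It intersects at most $mL^{d-2}$ others, each in one element, and two intersecting sets are both wholly selected with probability at most $2p^2$. By (9),
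$$\Pr(\mathcal E_h\mid\mathcal F_{h-1})\le\exp\Big(-\frac{Z_h}{2/p+4mL^{d-2}}\Big)\le\exp(-Z_hL^{-\gamma})$$
for large $N$, where (10) allows us to take a fixed $\gamma<d-1$.

Consequently
$$\mathbf E\Big[\mathbf 1_{\mathcal E}\exp\Big(L^{-\gamma}\sum_hZ_h\Big)\Big]\le1.$$
The probability that $\mathcal E$ occurs and $\sum_hZ_h\ge\alpha N|\mathcal J|$ is thus at most $\exp(-\alpha N|\mathcal J|L^{-\gamma})$. This is at most $e^{-2N}$ for large $N$, because $\alpha|\mathcal J|L^{-\gamma}\to\infty$. This proves (11). ∎

**Proof of Theorem 1(iii).** We use only that the points are independent and that their distributions $Q_1,\dots,Q_N$ sum to $NP$. Projecting onto two coordinates, we may assume $d=2$.

Choose $k$ so that $\lambda=N2^{-k}$ lies between $c\log N/\log\log N$ and twice that value. There are $k+1$ shapes of dyadic rectangles of area $2^{-k}$, with $N/\lambda$ rectangles of each shape. Call a rectangle $R$ *favoured by $i$* if $Q_i(R)>1/2$.

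Suppose that $i$ favours $J\ge8$ rectangles. They have distinct shapes. With $Q_i$-probability at least $1/4$, a point lies in more than $J/4$ of them. Such a point lies in two of them whose shapes are at distance at least $J/4-1$, and whose intersection therefore has area at most $2^{1-J/4}\lambda/N$. Since $Q_i\le NP$,
$$\frac14\le\lambda J^22^{1-J/4}.$$
Thus every $i$ favours $O(\log\lambda)$ rectangles.

If $c$ is small enough, the total number $O(N\log\lambda)$ of favoured rectangles is at most $(k+1)N/(2\lambda)$. Some shape therefore has at least $N/(2\lambda)$ rectangles favoured by no $i$. Each of these is empty with probability
$$\prod_i(1-Q_i(R))\ge e^{-2\lambda}.$$

Let $Z$ be the number of empty ones. For large $N$ we have $\mathbf EZ\ge Ne^{-2\lambda}/(2\lambda)\ge N^{1/2}$. The rectangles are disjoint, and $1-q-q'\le(1-q)(1-q')$ for $q,q'\ge0$, so the events that they are empty are pairwise negatively correlated. Hence $\operatorname{Var}Z\le\mathbf EZ$, and Chebyshev's inequality gives $\Pr(Z=0)\le N^{-1/2}$. ∎
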